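# Equal Weights Give the Optimal Generalization Capability: A Short Proof of the Sugiyama–Ogawa Theorem

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Pseudo orthogonal bases are families of vectors, possibly redundant, that obey the expansion formula of an orthonormal basis. Sugiyama and Ogawa proved that they characterize the best sample points for learning a trigonometric polynomial from noisy values. We derive their theorem, including necessity, sufficiency and the minimum error, from one scalar fact: a weighted mean of uncorrelated data with a common variance is least noisy when its weights are equal. Every unbiased linear learning operator computes each Fourier coefficient as such a mean. The statement that the equal-weight operator is unbiased is then exactly the definition of a pseudo orthogonal basis. The proof uses no generalized inverse, trace, eigenvalue or matrix inequality.

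**Keywords:** pseudo orthogonal basis (POB), pseudo orthonormal basis (PONB), tight frame, active learning, weighted mean, trigonometric polynomial space.

## 1. INTRODUCTION

A *pseudo orthogonal basis* (POB) expands every vector as an orthonormal basis would, but may have more elements than the dimension. This paper gives a short explanation of why POBs solve the problem of *active learning*, that is, of choosing sample points, for trigonometric polynomials.

Frames go back to Duffin and Schaeffer [1] in 1952. Ogawa and Iijima [2] introduced POBs, now usually called Parseval frames, in the 1970s. In 1999, Sugiyama and Ogawa [3, Theorem 4.1] showed that sample points are optimal precisely when their scaled sampling functions form a POB with equal norms. Their proof passes through the Moore–Penrose inverse, the eigenvalues of the frame operator, and the inequality between the arithmetic and harmonic means. They developed the subject further in Refs. 4–6. Goyal, Kovačević and Kelner [7] proved the corresponding optimality of tight frames in signal coding. Bartel et al. [8] studied the link between tight frames and optimal designs in general function spaces.

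The closest ancestor of our argument is in statistics. In 1944, Hotelling [9] bounded the variance of each estimate in a weighing experiment separately. His bound can be obtained by applying the Schwarz inequality to a single unbiasedness equation, an argument which, as we recall it, is due to Moriguti [10]. We borrow the idea of using one equation per coefficient. The optimality of the ordinary mean is also classical, as is writing an excess variance as a sum of squares.

Our contribution is a choice of coordinates in which these ideas finish the whole proof at once. We absorb the phases $e^{-ikx_m}$ into the entries of the learning operator. The sample points then disappear both from the error and from the unbiasedness equations that we use. One completed square gives the bound, and its equality case is the definition of a POB.

## 2. FORMULATION OF THE LEARNING PROBLEM

This section recalls the setting of Ref. 3.

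### 2.1. Model and Sampling

Let $H$ be the *trigonometric polynomial space of order $N$*. It is the span of $\{e^{ikx}\}_{k=-N}^{N}$ on $[-\pi,\pi]$, with the inner product

$$\langle f,g\rangle=\frac1{2\pi}\int_{-\pi}^{\pi}f(x)\overline{g(x)}\,dx,$$

for which these exponentials are orthonormal. Choose sample points $x_1,\dots,x_M$ in $[-\pi,\pi]$, with repetitions allowed. Their *sampling functions* are

$$\psi_m(x)=\sum_{k=-N}^{N}e^{ik(x-x_m)}. \tag{1}$$

By orthonormality,

$$\langle f,\psi_m\rangle=f(x_m)\quad(f\in H),\qquad \|\psi_m\|^2=2N+1. \tag{2}$$

The *sampling operator* is $Af=(f(x_m))_{m=1}^M$. For an unknown $f\in H$ we observe $y=Af+n$. The noise $n$ has mean zero and covariance matrix $\sigma^2I$ with $\sigma^2>0$, so that

$$E_n\Big|\sum_{m=1}^M a_mn_m\Big|^2=\sigma^2\sum_{m=1}^M|a_m|^2\qquad(a\in\mathbf C^M). \tag{3}$$

### 2.2. Learning Criterion

A *learning operator* is a linear map $X:\mathbf C^M\to H$. Its *generalization error* is

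$$J_G[X]=E_n\|Xy-f\|^2.$$

We call $X$ *unbiased* if $XAf=f$ for all $f\in H$. In that case $J_G[X]=E_n\|Xn\|^2$. An unbiased operator exists if and only if the null space $\mathcal N(A)$ is $\{0\}$. This is the constraint imposed on the sample points in Ref. 3, and it requires $M\ge 2N+1$. Under this constraint, the learning criterion of Ref. 3 reads as follows.

**Definition 2.1.** *(Projection learning) The projection learning operator $A^{(P)}$ is the unbiased operator with the least $E_n\|Xn\|^2$. We write $J_G=J_G[A^{(P)}]$.*

This operator exists and is unique, being the point of a nonempty finite-dimensional affine space nearest to the origin in a Euclidean norm. We shall not need a formula for it.

## 3. PSEUDO ORTHOGONAL BASES

From the theory of POBs we need only the definition.

**Definition 3.1.** *(Refs. 2, 3) A family $\{\phi_m\}_{m=1}^M$ in a finite-dimensional Hilbert space is a POB if*

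$$f=\sum_{m=1}^M\langle f,\phi_m\rangle\phi_m$$

*for every $f$ in that space. A POB whose elements have equal norms is a pseudo orthonormal basis (PONB).*

By eq.(2), the sampling functions always have equal norms. Hence $\{\psi_m/\sqrt M\}_{m=1}^M$ is a PONB in $H$ exactly when

$$f=\frac1M\sum_{m=1}^M f(x_m)\psi_m\qquad\text{for all }f\in H. \tag{4}$$

## 4. ACTIVE LEARNING IN TRIGONOMETRIC POLYNOMIAL SPACE

We now state the main theorem, interpret it, and compare our proof with the known ones. The proofs are in Appendix A.

**Theorem 4.1.** *(Sugiyama and Ogawa [3]) Let $M\ge 2N+1$, and let the noise have covariance matrix $\sigma^2I$ with $\sigma^2>0$. Among all choices of $M$ sample points with $\mathcal N(A)=\{0\}$, the least value of $J_G$ is $\sigma^2(2N+1)/M$. A choice attains this value if and only if $\{\psi_m/\sqrt M\}_{m=1}^M$ is a PONB in $H$.*

The mechanism is as follows. Write $f(x)=\sum_k c_ke^{ikx}$. Removing the $k$-th phase from the $m$-th sample gives

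$$e^{-ikx_m}y_m=c_k+\sum_{l\ne k}c_le^{i(l-k)x_m}+e^{-ikx_m}n_m.$$

Thus each sample is a reading of $c_k$, disturbed by the other frequencies and by noise of variance $\sigma^2$. An unbiased estimate of $c_k$ is a weighted mean of these $M$ readings in which the other frequencies cancel. Wherever the points lie, equal weights suppress the noise best. The optimal points are those for which equal weights also cancel the other frequencies.

For comparison, the standard proofs first identify $A^{(P)}$ with the Moore–Penrose inverse $A^\dagger$, which is a form of the Gauss–Markov theorem. They then derive $J_G=\sigma^2\operatorname{tr}(T^{-1})$ for $T=A^*A$, and continue in one of three ways.

1. Diagonalize $T$ and compare the arithmetic and harmonic means of its eigenvalues, as in Ref. 3.
2. Use the Schwarz inequality for the trace inner product to get $(2N+1)^2\le\operatorname{tr}(T)\operatorname{tr}(T^{-1})$.
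3. Sum Hotelling's bounds $(T^{-1})_{kk}\ge 1/T_{kk}$.

Each then analyzes equality to reach $T=MI$ and translates this into the POB property. The last two arguments can also be applied to an arbitrary unbiased operator. That avoids the Gauss–Markov step, but retains the Schwarz inequality, its proportionality condition, and the determination of the constants of proportionality. In Appendix A.1 the operator $T$ is never formed, and all these steps are replaced by expanding $\sum_m|w_m-1/M|^2$ for numbers $w_m$ with sum 1. This comparison concerns the arguments just listed; we have not checked the proofs in Refs. 4–6.

Sugiyama and Ogawa deduce their theorem from a statement about abstract frames. We do not need it, but completing a square proves it too, so no generality is lost. Here the argument is simply the second one above with its remainder kept.

**Proposition 4.2.** *(Ref. 3, Theorem 3.7) Let $M\ge\mu$. Let $\{\phi_m\}_{m=1}^M$ range over the spanning families of a $\mu$-dimensional complex Hilbert space with $\|\phi_m\|^2=\mu/M$, and put $Uf=(\langle f,\phi_m\rangle)_{m=1}^M$. The least value of $E_n\|U^\dagger n\|^2$ is $\sigma^2\mu$, and it is attained exactly by the PONBs.*

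## 5. EXAMPLE

The proof also gives the exact cost of a poor choice of points: it is $\sigma^2$ times the sum of the squared deviations of the weights from $1/M$ (see eq.(6)). Take $N=1$, $M=4$ and $\sigma^2=1$, and compare two schemes.

**(A) Four equally spaced points.** All twelve weights are $1/4$, and $J_G=3/4$.

**(B) The points $0,\,0,\,2\pi/3,\,-2\pi/3$.** Interpolation at three distinct points is unique, so unbiasedness forces a total weight of $1/3$ at each location. The best weights for every frequency are therefore $1/6,\,1/6,\,1/3,\,1/3$. Each differs from $1/4$ by $1/12$, and

$$J_G=\frac34+12\cdot\frac1{12^2}=\frac56.$$

## 6. CONCLUSION

We proved the Sugiyama–Ogawa theorem by writing a learning operator as a list of weighted means. The minimum error $\sigma^2(2N+1)/M$ is the total variance of $2N+1$ ordinary means of $M$ readings. The PONB condition says that these ordinary means are unbiased.

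## APPENDIX A. PROOFS

### A.1. Theorem 4.1

*The bound.* Since $e^{-ikx_m}\neq0$, every learning operator can be written with unique complex weights $w_{km}$ as

$$(Xy)(x)=\sum_{k=-N}^{N}\Big(\sum_{m=1}^M w_{km}\,e^{-ikx_m}y_m\Big)e^{ikx}. \tag{5}$$

Let $X$ be unbiased. Taking $f(x)=e^{ikx}$ in $XAf=f$ and comparing the coefficients of $e^{ikx}$ gives $\sum_m w_{km}=1$. By orthonormality and eq.(3),

$$J_G[X]=\sigma^2\sum_{k,m}|w_{km}|^2=\frac{\sigma^2(2N+1)}{M}+\sigma^2\sum_{k,m}\Big|w_{km}-\frac1M\Big|^2, \tag{6}$$

where the cross terms vanish because $\sum_m(w_{km}-1/M)=0$. Hence $J_G\ge\sigma^2(2N+1)/M$.

*Equality.* Recall that $J_G$ is the minimum of eq.(6) over unbiased $X$. It therefore equals the bound if and only if the operator with all weights $1/M$ is unbiased. By eqs.(5) and (1), this operator is $y\mapsto\frac1M\sum_m y_m\psi_m$. Its unbiasedness is eq.(4), the PONB condition.

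*Attainment.* Take $x_m=-\pi+2\pi m/M$. For $|k|,|l|\le N$ we have $|l-k|<M$, so the geometric sum $\frac1M\sum_m e^{i(l-k)x_m}$ is $1$ if $l=k$ and $0$ otherwise. By eq.(5), the equal-weight operator recovers each $e^{ilx}$ from its samples. It is thus unbiased, so $\mathcal N(A)=\{0\}$ and the bound is attained. □

*Remark.* The proof also applies if $J_G$ is defined directly as $E_n\|A^\dagger n\|^2$. The operator $A^\dagger=(A^*A)^{-1}A^*$ is unbiased, so eq.(6) gives the bound and the necessity of eq.(4). Conversely, eq.(4) says $A^*A=MI$, and then $A^\dagger=A^*/M$ is the equal-weight operator.

### A.2. Proposition 4.2

Write $U^\dagger y=\sum_m y_mg_m$. Since the family spans the space, $U^\dagger U=I$, that is, $f=\sum_m\langle f,\phi_m\rangle g_m$ for all $f$. Taking the trace gives $\sum_m\langle g_m,\phi_m\rangle=\mu$. As $\sum_m\|\phi_m\|^2=\mu$ too,

$$E_n\|U^\dagger n\|^2=\sigma^2\sum_m\|g_m\|^2=\sigma^2\mu+\sigma^2\sum_m\|g_m-\phi_m\|^2.$$

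If the last sum vanishes, the expansion of $f$ above is the definition of a POB. Conversely, a POB has $U^*U=I$, so $U^\dagger=U^*$ and $g_m=\phi_m$. Finally, in orthonormal coordinates the vectors $\phi_m=M^{-1/2}(e^{2\pi ikm/M})_{k=1}^{\mu}$ form a PONB, by the geometric sum used in A.1. □
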